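# Optimal sample sizes for multiple-output threshold networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which logarithmic factors belong in the sample size for probably approximately correct (PAC) learning of multiple-output feedforward threshold networks. For every architecture, it is shown that the weights of the output nodes need no logarithmic factor. For fully connected networks with one hidden layer, at least four inputs and at least two hidden nodes, the optimal sample size is found to within absolute constants for every number of outputs. In particular, no training algorithm can avoid either of the classical logarithms on the hidden weights. For learners which need not return a network, a smaller bound is given in terms of an entropy of the wiring, and is proved optimal for two broad classes of architectures.

## 1. Introduction

The starting point of this paper is the theorem of Shawe-Taylor and Anthony [21] on feedforward linear threshold networks with several outputs. Extending work of Baum and Haussler [2] in Valiant's PAC model [22], they consider a network with $W$ weights and $n$ computation nodes. They show that, at fixed confidence, a network which fits a sample of size

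$$O\left(\frac{W}{\epsilon}\,\ln(en)\,\ln\frac1\epsilon\right)$$

gets all its outputs right on a fraction $1-\epsilon$ of further inputs. Their growth function estimate also gives the size $O((W/\epsilon)\ln(n/\epsilon))$. They close by asking whether the two logarithms are real, for one output or for many.

Part of the answer has since been found. For suitable single-output networks the Vapnik–Chervonenkis (VC) dimension has order $W\ln n$, by results of Maass [16], Sakurai [19] and Csikós *et al* [6]. Hanneke [11] removed the factor $\ln(1/\epsilon)$ for Boolean functions, and Aden-Ali *et al* [1] and Pabbaraju [18] did so for larger ranges. Combined with [21], their work gives $O((W/\epsilon)\ln(en))$. These learners, however, return a vote of many predictors, not a setting of the weights.

Less is known about learners which must train the given network. Bousquet *et al* [4] proved that the maximum-margin rule trains a single node without the factor $\ln(1/\epsilon)$. Their general lower bound for rules confined to the hypothesis space contains that factor only in an additive term, not multiplied by the dimension. They obtain the product for specially constructed spaces. We know of no earlier result which decides the matter for networks with hidden nodes.

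One might expect hidden and output nodes to behave differently, since each example tells an output node exactly what to compute. Suppose that there are $h$ hidden nodes carrying $W_H$ weights, and that the output nodes carry $W_O$ weights. Our first result is that every network can be trained from

$$O\left(\frac1\epsilon\Big(W_O+W_H\ln\frac h\epsilon\Big)\right)$$

examples. Our second is that an unrestricted learner needs only $O(\Phi/\epsilon)$ examples, where $\Phi$ is an entropy of the underlying graph. If at most $k\ge1$ hidden nodes feed any one output, then

$$\Phi=O\big(W_O+W_H\ln(2k)\big),$$

however large the whole network is. Each result is never worse in order than the corresponding bound above, and can be better by a factor of order $\ln n$.

We also prove matching lower bounds. Take the fully connected network with $s\ge4$ inputs, one layer of $h\ge2$ hidden nodes and any number $t$ of outputs, and put $R=\sum_{i=0}^s\binom hi$. We show that the best training algorithm needs

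$$\Theta\left(\frac1\epsilon\Big(sh\ln\frac h\epsilon+\min(ht,R)+\ln\frac1\delta\Big)\right)$$

examples to reach confidence $1-\delta$. For the best unrestricted learner, $\ln(h/\epsilon)$ becomes $\ln h$. With one output, therefore, the order $(W/\epsilon)\ln(n/\epsilon)$ cannot be improved by any method of choosing the weights.

Section 2 fixes the model and quotes the results we need. Section 3 gives a criterion for learning functions with a finite range. Section 4 proves the upper bounds for networks. Sections 5 and 6 prove lower bounds, first for unrestricted learners and then for training algorithms. The last section lists some open questions.

## 2. PAC learning

Let $F$ be a set of functions from $X$ to a finite set $Y$. A learner receives $m$ independent points from an unknown distribution $\mu$, labelled by an unknown target in $F$, and returns a function. The *error* of this function is the probability under $\mu$ that it differs from the target.

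Let $m_{\rm any}(\epsilon,\delta)$ be the least $m$ for which some learner, possibly randomized, has error at most $\epsilon$ with probability at least $1-\delta$, for every target and distribution. Define $m_{\rm net}(\epsilon,\delta)$ likewise for learners which must return a member of $F$ (*proper* learners). Clearly $m_{\rm any}\le m_{\rm net}$. Our function spaces are semi-algebraic, so measurability causes no difficulty. The letter $c$ denotes positive absolute constants, not always the same.

The *Natarajan dimension* $\operatorname{Ndim}F$ [17] is the largest $d$ for which there are $d$ points, each with two distinct labels, such that $F$ realizes all $2^d$ choices among these labels. The *graph dimension*, which is the one used in [21], is the VC dimension of the graphs of the members of $F$. Restricting to $d$ such points and their two labels, the binary lower bounds of [3, 9] give the following.

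**Theorem 2.1.** [3, 9] If $\operatorname{Ndim}F\ge2$, $\epsilon\le1/8$ and $\delta\le1/100$, then

$$m_{\rm any}(\epsilon,\delta)\ge \frac c\epsilon\Big(\operatorname{Ndim}F+\ln\frac1\delta\Big).$$

**Theorem 2.2.** [6] For all $s\ge4$ and $r\ge1$, the unions of $r$ open half-spaces shatter some set of at least $c\,sr\ln(1+r)$ points of $\mathbb R^s$.

We use two further estimates. By Sauer's lemma [20], the functions $v\mapsto[\langle w,v\rangle>0]$ divide $m$ vectors of $\mathbb R^d$ in at most

$$\sum_{i\le d}\binom mi\le\lambda^{-d}(1+\lambda)^m\le\lambda^{-d}e^{\lambda m}\qquad(0<\lambda\le1)\tag{1}$$

ways. Here and below, square brackets around a condition denote its indicator.

Next, given $N$ disjoint events, each of probability $\rho\le1/2$,

$$\Pr(\text{all }N\text{ occur in }m\text{ independent trials})\le e^{2\rho m}/N.\tag{2}$$

Indeed, the number of events missed has mean at least $Ne^{-2\rho m}$. Its variance is at most its mean, because $(1-2\rho)^m\le(1-\rho)^{2m}$. Chebyshev's inequality gives (2).

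## 3. PAC learning with finite range

For $x_1,\dots,x_m\in X$, let $V=\{(f(x_1),\dots,f(x_m)):f\in F\}$. For an integer $D$, say that $F$ has *degree at most $D$* if, for every such $V$, the real functions on $V$ are spanned by functions which each depend on at most $D$ of the $m$ coordinates.

The methods of this section are not new. Spanning sets of this kind were used by Hanneke *et al* [13], and Pabbaraju [18] connected them with the one-inclusion predictor of [14]. Li [15] applied them to sequentially generated labels. The voting argument is that of [1]. We give short proofs in the form we need.

**Theorem 3.1.** If $F$ has degree at most $D$, then

$$m_{\rm any}(\epsilon,\delta)\le2\left\lceil\frac{4D+8\ln(1/\delta)}{\epsilon}\right\rceil .$$

*Proof.* Take $l>D$ distinct points, with set of label vectors $V$. For $U\subseteq V$, let $U_i$ be the projection of $U$ which deletes coordinate $i$. Choose a basis of $\mathbb R^U$ whose members each depend on at most $D$ coordinates. Those not involving coordinate $i$ are independent functions on $U_i$, so there are at most $|U_i|$ of them. Summing over $i$ gives

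$$\sum_i|U_i|\ge(l-D)|U|.$$

A *question* of $v\in V$ is an index $i$ together with the coordinates of $v$ other than the $i$th. By Hall's theorem, each $v$ can be allotted $l-D$ of its questions, with no question allotted twice. Fix such an allotment for each finite set of points. Answer an allotted question with the missing coordinate of its owner, and all other questions in a fixed arbitrary way.

To predict at $x$, copy its label if it occurs in the sample. Otherwise answer the question posed by $x$ and the distinct sample points. This rule ignores the order of the sample. In any correctly labelled sequence, at most $D$ terms are predicted wrongly from the others.

Now draw $2m$ examples. For $m\le i<2m$, let $f_i$ be the predictor formed from the first $i$ examples, let $e_i$ be its error, and let $Z_i$ indicate that it errs on example $i+1$. Put $E=\sum e_i$ and $Z=\sum Z_i$.

Condition on the unordered first $i+1$ examples and on all later examples. Then $Z_{i+1},\dots,Z_{2m-1}$ are determined, and $Z_i=1$ with probability at most $D/m$. Hence $\mathbb E\,2^Z\le(1+D/m)^m\le e^D$.

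Conditional on the first $i$ examples, $2^{-Z_i}$ has mean $1-e_i/2\le e^{-e_i/2}$. Hence $\mathbb E\,(2^{-Z}e^{E/2})\le1$.

The Cauchy–Schwarz inequality now gives $\mathbb E\,e^{E/4}\le e^{D/2}$. So $E\le2D+4\ln(1/\delta)$ with probability at least $1-\delta$. The plurality vote of the $f_i$ errs only where at least half of them err, so its error is at most $2E/m$. □

**Lemma 3.2.**

(i) Let $Y=\{0,1\}^t$. Let $\mathcal G$ be a set of Boolean functions of pairs $(x,u)$, where $u$ is a binary string of length less than $t$. Suppose that for each $f\in F$ there is $g\in\mathcal G$ such that $g(x,u)$ is the next bit of $f(x)$ whenever $u$ is a proper prefix of $f(x)$. Then the degree of $F$ is at most the VC dimension of $\mathcal G$.

(ii) The degree of any $F$ is at most its graph dimension.

*Proof.* (i) Let $D$ be the VC dimension. For $y\in V$, let $\chi_i(v)$ indicate that $y_i$ begins with the string $v$. The products $\prod_i\chi_i(v_i)$ span $\mathbb R^V$.

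Suppose that, in such a product, the strings $v_i$ are non-empty on a set $I$ of $D+1$ indices. Let $u_i$ be $v_i$ without its last bit. The pairs $(x_i,u_i)$, $i\in I$, are not shattered, so there are bits $b_i$ with

$$\prod_{i\in I}\chi_i(u_ib_i)=0\quad\text{on }V.$$

Each factor is either $\chi_i(v_i)$ or $\chi_i(u_i)-\chi_i(v_i)$. Expand, and multiply by the factors outside $I$. This expresses the original product through products of smaller total string length. By induction, the products with at most $D$ non-empty strings span.

(ii) Argue in the same way with products of indicators $[y_i=v_i]$. If the pairs $(x_i,v_i)$, $i\in I$, are not shattered by the graphs, then some product over $I$ of factors $[y_i=v_i]$ or $1-[y_i=v_i]$ vanishes. Expanding it reduces the number of factors. □

## 4. Sample sizes for multiple-output networks

We use the networks of [21]. A directed acyclic graph has $s$ real input nodes, a bias node, and $n$ computation nodes numbered in topological order. Every computation node is joined to the bias node. Node $j$ has $d(j)$ weights, including its bias, and takes the value 1 if its weighted input is positive and 0 otherwise. A *state* is a choice of all the weights.

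Of the computation nodes, $t$ are outputs and $h$ are hidden. Outputs may feed other nodes. We discard hidden nodes which have no path to an output. The sums of $d(j)$ over output and hidden nodes are $W_O$ and $W_H$, and $W=W_O+W_H$. Terms containing $W_H$ are read as zero if $h=0$. The space $F$ consists of the functions $\mathbb R^s\to\{0,1\}^t$ computed by the states.

The *cone* $C(o)$ of an output $o$ consists of $o$ and the hidden nodes which reach $o$ by a path through hidden nodes only. Define

$$\Phi=\min\Big\{\sum_{j=1}^n d(j)\ln\frac e{\lambda_j}\ :\ \lambda_j>0,\ \ \sum_{j\in C(o)}\lambda_j\le1\ \text{ for every output }o\Big\}.$$

Up to normalization, this is the entropy of a convex corner in the sense of Csiszár *et al* [7]. Taking all $\lambda_j=1/n$ gives $\Phi\le W\ln(en)$. If every cone has at most $k$ hidden nodes, we may take $1/2$ at outputs and $1/(2k)$ at hidden nodes, giving

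$$\Phi\le W_O\ln(2e)+W_H\ln(2ek).\tag{3}$$

In a run *clamped at* $y\in\{0,1\}^t$, each edge leaving an output $o$ carries $y_o$ in place of the value computed at $o$. The hidden values in such a run do not depend on the output weights. By induction along the nodes, the network maps $x$ to $y$ if and only if every output $o$ computes $y_o$ in the run on $x$ clamped at $y$.

**Theorem 4.1.** For every feedforward linear threshold network and all $0<\epsilon,\delta<1$,

$$m_{\rm any}(\epsilon,\delta)\le2\left\lceil\frac{16\Phi+8\ln(1/\delta)}\epsilon\right\rceil.$$

*Proof.* To a pair $(x,u)$ attach the $(|u|+1)$th output $o$. For a given state, let $g(x,u)$ be the value computed at $o$ in a run on $x$ clamped at any $y$ beginning with $u$. These functions satisfy the hypothesis of lemma 3.2(i).

Suppose that they shatter $m$ pairs. Let $m_j$ count the pairs whose output has $j$ in its cone. For optimal $\lambda$ we have $\sum_j\lambda_jm_j\le m$.

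On each of these $m_j$ pairs, the vector entering $j$ is determined by the pair and by the values of earlier nodes of the same cone. Count the possible values node by node, using (1) with parameter $\lambda_j/e$. This gives

$$2^m\le\prod_j(e/\lambda_j)^{d(j)}\exp(\lambda_jm_j/e)\le\exp(\Phi+m/e).$$

Since $\ln2-1/e>1/4$, we have $m\le4\Phi$. Apply lemma 3.2 and theorem 3.1. □

We turn to training the network itself. Suppose that a state is consistent with the examples $(x_i,y_i)$. Let $v_{o,i}$ be the vector entering output $o$ in the run on $x_i$ clamped at $y_i$. Consider the following constraints on the vector $w=(w_o)\in\mathbb R^{W_O}$ of output weights:

$$(2y_{i,o}-1)\langle w_o,v_{o,i}\rangle\ge1\qquad\text{for every output }o.\tag{4}$$

They can be met for all $i$ at once, by lowering each output bias slightly and then rescaling. Call a consistent state *maximum-margin* if its output weights are the solution of least Euclidean norm. Any consistent state can be made maximum-margin by solving one convex quadratic programme, with the hidden weights left unchanged.

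The next proof uses the stability of this solution, which has been exploited for single nodes in [4] and for fully observed sequences of outputs in [12]. We combine it with the sampling argument of Clarkson and Shor [5], so that the hidden weights may depend on the sample in any way.

**Theorem 4.2.** Let $0<\epsilon,\delta<1$. For every feedforward linear threshold network, target and distribution, if

$$m\ge\frac{10}\epsilon\Big(W_O\ln4+W_H\ln\frac{20h}\epsilon+\ln\frac2\delta\Big),$$

then with probability at least $1-\delta$ every maximum-margin state consistent with a sample of size $m$ has error at most $\epsilon$.

*Proof.* Draw a second sample of size $m$. As $\epsilon m\ge8$, Chebyshev's inequality shows that a fixed state of error above $\epsilon$ makes at least $\epsilon m/2$ mistakes on it with probability at least $1/2$. So the failure probability is at most $2\Pr(\mathcal B)$, where $\mathcal B$ is the event that some maximum-margin state for the first sample makes that many mistakes on the second.

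Fix the $2m$ examples, and exchange the $i$th members of the two samples independently with probability $1/2$. It suffices to bound the probability of $\mathcal B$ over these exchanges.

Clamp each example at its own label. By (1) with $\lambda=\epsilon/(20h)$, the number of possible tables of hidden values on the $2m$ examples is at most

$$(20h/\epsilon)^{W_H}e^{\epsilon m/10}.$$

Fix one table. The constraints (4) belonging to each index $i$ are then fixed. For each set $I$ of indices whose constraints are jointly feasible, let $w(I)$ be the solution of least norm.

For each vector $w$ arising in this way, let $V_w$ be the set of indices at which $w$ violates (4). By the optimality conditions and Carathéodory's theorem for cones, $w$ is already the least-norm solution of at most $W_O$ of its constraints. So we can fix a set $B_w$ of at most $W_O$ indices with $w(B_w)=w$.

If $I$ contains $B_w$ and avoids $V_w$, then $w(I)=w$. These conditions on $I$ are therefore mutually exclusive for different $w$. Putting each index into $I$ independently with probability $1/4$, we obtain

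$$\sum_w4^{-W_O}(3/4)^{|V_w|}\le1.$$

A state with the given table and output weights $w$ is correct on every example outside $V_w$. If it witnesses $\mathcal B$, then $|V_w|\ge\epsilon m/2$ and the first sample avoids $V_w$. For a given $w$, this avoidance has probability at most $2^{-|V_w|}$. The table therefore contributes at most

$$\sum_{w:\,|V_w|\ge\epsilon m/2}2^{-|V_w|}\le4^{W_O}(2/3)^{\epsilon m/2}\le4^{W_O}e^{-\epsilon m/5}.$$

Summing over tables, the failure probability is at most $2\cdot4^{W_O}(20h/\epsilon)^{W_H}e^{-\epsilon m/10}\le\delta$. □

Write $\mathcal N(s,h,t)$ for the network with all edges from $s$ inputs to $h$ hidden nodes, all edges from these to $t$ outputs, and no others except from the bias. Its hidden layer produces at most $R=\sum_{i=0}^s\binom hi$ different vectors in any one state, this being the greatest number of cells cut out by $h$ hyperplanes in $\mathbb R^s$. (Lowering the biases slightly moves a witness for each vector into an open cell.) This gives bounds which do not involve $t$.

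**Proposition 4.3.** For $\mathcal N(s,h,t)$, theorem 4.2 holds with $R$ in place of $W_O$. Also, the degree of $F$ is at most $6(W_H\ln(4h)+R\ln4)$.

*Proof.* In a feasible set $I$, examples with the same hidden vector have the same label, and so the same constraints. We may thus take $|B_w|\le R$ in the preceding proof.

Next, suppose that the graphs shatter $m$ pairs $(x_i,y_i)$. By (1), there are at most $(4h)^{W_H}e^{m/4}$ hidden tables. Each divides the pairs into at most $R$ classes with equal hidden vector. The network gives a single label to a class of size $l$, so there are at most $1+l\le4e^{l/4}$ possibilities for the set of pairs it fits in that class. Hence $2^m\le(4h)^{W_H}4^Re^{m/2}$. As $\ln2-1/2>1/6$, lemma 3.2(ii) completes the proof. □

Theorem 4.2 would be false for arbitrary consistent states. Take $t$ outputs with two private inputs each and no hidden nodes, so that $W=3t$. Let the target be zero. Let the input pairs be independent and uniform on the vertices of a regular $N$-gon, where $\epsilon\le1/8$ and $N=\lfloor t/(4\epsilon)\rfloor\ge16$.

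If $m\le\frac14N\ln N$, then by (2) a given output sees every vertex with probability at most $1/4$. So with probability at least $1/2$, at least half of the outputs have an unseen vertex. A consistent state may fire at one such vertex for each of them, and its error is then at least $1-e^{-t/(2N)}>\epsilon$. Arbitrary consistent states thus need order $(W/\epsilon)\ln(n/\epsilon)$ examples here, while maximum-margin states need only $O(W/\epsilon)$.

## 5. Lower bounds for unrestricted learning

We now show that $\Phi$ gives the true sample size for many architectures, including ones with irregular wiring and any depth. Let $p(j)$ be the number of real inputs joined to node $j$. The *form* of $j$ is the affine function of these inputs given by their weights and the bias.

Different nodes may share inputs in any pattern. The following lemma, a variant of the neighbourliness of the moment curve, lets us control them independently.

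**Lemma 5.1.** Given *addresses* $1,\dots,A$ and a finite set $Z\subset\mathbb R^4$, there are inputs $x(a,z)$, for $a\le A$ and $z\in Z$, such that every node $j$ has the following properties.

(i) Let $I$ be a set of at most $p(j)/6$ addresses, and let $b_a$, $a\in I$, be affine functions on $\mathbb R^4$. Some form of $j$ equals $b_a(z)$ at $x(a,z)$ for $a\in I$, and is negative at all inputs with other addresses.

(ii) If $p(j)\ge2$ and $I$ is an interval of addresses, some form of $j$ is negative at the inputs with addresses in $I$ and positive at the others.

*Proof.* Let $\gamma(a)=(a,a^2,\dots,a^s)$, with derivatives $\gamma^{(l)}$. For a small $\eta>0$, put

$$x(a,z)=\gamma(a)+\eta\sum_{l=1}^4z_l\gamma^{(l)}(a).$$

The forms of $j$ correspond to polynomials $\pi$ built from $p(j)+1$ prescribed monomials. The value of such a form at $x(a,z)$ is $\pi(a)+\eta\sum_lz_l\pi^{(l)}(a)$. By Descartes' rule, a non-zero polynomial with at most $K+1$ terms has at most $K$ positive roots, counted with multiplicity.

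For (i), use $6|I|+1$ of the monomials to find a non-zero $\pi_0$ vanishing to order six on $I$. These multiplicities are then exact, and there are no other positive roots. So we may take $\pi_0<0$ at all other addresses. Its form vanishes at the inputs with addresses in $I$ and, for small $\eta$, is negative at the rest.

On the span of $5|I|$ of the monomials, the map $\pi\mapsto(\pi^{(l)}(a))_{a\in I,\,0\le l\le4}$ is injective by Descartes' rule, and hence bijective. Some form therefore agrees with every $b_a$. Add to it a large multiple of the form of $\pi_0$.

For (ii), use three monomials to place roots at the two half-integers bounding $I$. These roots are simple and are the only positive ones, so a choice of sign gives the result for small $\eta$. If $I$ is empty, use a constant.

There are finitely many pairs $(j,I)$, so one $\eta$ serves for all. □

**Theorem 5.2.** Let $0<\alpha\le1$, and suppose that one of the following holds.

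(a) The graph is arbitrary, and $p(j)\ge\max(6,\alpha d(j))$ for every computation node.

(b) Apart from bias edges, all edges run from inputs to hidden nodes or from hidden nodes to outputs; every hidden node has $p(j)\ge6$; and $W_H\ge\alpha W$.

Then $\operatorname{Ndim}F\ge c\,\alpha\Phi$. Consequently, for fixed $\alpha$ and all $\epsilon\le1/8$, $\delta\le1/100$,

$$m_{\rm any}(\epsilon,\delta)=\Theta\left(\frac{\Phi+\ln(1/\delta)}\epsilon\right).$$

*Proof.* Put $r_j=\lfloor p(j)/6\rfloor$. When $p(j)\ge6$, we have $r_j\ge(p(j)+1)/12$. So in both cases $\sum_jr_j\ge\alpha W/12$, and $r_j\ge\alpha d(j)/12$ for each hidden node.

Call a state *disjunctive* if edges leaving outputs have weight zero and edges leaving hidden nodes have very large positive weight. On a given finite set of inputs, output $o$ then fires exactly when some node of $C(o)$ has a positive form.

*Step 1: a linear bound.* Give each node $j$ its own $r_j$ addresses, with one input at each. By lemma 5.1(i), its form can have any signs there and be negative elsewhere. In a disjunctive state, the label at an address of $j$ is either zero or the indicator of the non-empty set $\{o:j\in C(o)\}$, as we please. Hence

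$$\operatorname{Ndim}F\ge\alpha W/12.\tag{5}$$

*Step 2: grouping the hidden nodes.* We use a greedy procedure like that for minimum-entropy set cover [10]. Give hidden node $j$ a supply of $r_j$ tokens. While tokens remain, choose the output whose cone contains the most nodes holding a token, breaking ties in a fixed order. At step $a$, call this output $o_a$ and this set of nodes $g_a$. Remove one token from each member of $g_a$.

The sizes $|g_a|$ do not increase. Let $k_j$ be the size of the last group containing $j$. Then

$$S:=\sum_a|g_a|\ln|g_a|\ \ge\sum_{j\text{ hidden}}r_j\ln k_j.$$

List the hidden nodes of any cone in reverse order of exhaustion. When the $i$th of them spent its last token, at least $i$ nodes of that cone held tokens, so this node has $k_j\ge i$. The values $\lambda_j=1/(4k_j^2)$ at hidden nodes and $1/2$ at outputs are therefore admissible in the definition of $\Phi$. It follows that

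$$\Phi\le3W+24S/\alpha.\tag{6}$$

By (5) and (6), it remains to prove $\operatorname{Ndim}F\ge cS$.

*Step 3: shattering with the groups.* Give each group an address, renumbering so that groups with the same output have consecutive addresses. Put $\psi(r)=r\ln(1+r)$.

For any subsets $g'_a\subseteq g_a$, theorem 2.2 supplies sets $Z_a\subset\mathbb R^4$ of size at least $c\,\psi(|g'_a|)$ which are shattered by unions of $|g'_a|$ half-spaces. Use the inputs $x(a,z)$ with $z\in Z_a$.

Hidden node $j$ lies in only $r_j$ groups. By lemma 5.1(i), we can make its form negative at each address $a$ with $j\notin g'_a$. At the same time, we can make the disjunction of the signs of the forms in $g'_a$ pick out any subset of $Z_a$, independently for all $a$. We must also keep the outputs other than $o_a$ constant at address $a$, so that each input has just two labels.

In case (a), take $g'_a=g_a$ and a disjunctive state. By lemma 5.1(ii), make the form of each output negative at its own addresses and positive elsewhere. At address $a$, every output other than $o_a$ is then 1, while $o_a$ picks out the chosen subset. Thus $\operatorname{Ndim}F\ge cS$.

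In case (b), the outputs cannot read the address, so we set aside hidden nodes to do it. At the last step at which an output $o$ is chosen, some node $\tau(o)$ of its group spends its last token, since otherwise $o$ would be chosen again. The nodes $\tau(o)$ are distinct.

Form a set $Q$ by keeping each chosen output independently with probability $1/2$. Put $g'_a=g_a\setminus\tau(Q)$ if $o_a\in Q$, and $g'_a=\emptyset$ otherwise. If $|g_a|\ge2$, then conditional on $o_a\in Q$, the mean of $|g'_a|$ is at least $(|g_a|-1)/2\ge|g_a|/4$. The function $\psi$ is increasing and convex, and $\psi(r/4)\ge\psi(r)/16$. So some $Q$ has

$$\sum_a\psi(|g'_a|)\ge S/32.$$

For $o\in Q$, let $\tau(o)$ instead fire exactly at the addresses not belonging to $o$, using lemma 5.1(ii). Let $o$ compute the disjunction of $\tau(o)$ and its hidden parents outside $\tau(Q)$. Make the outputs outside $Q$ constantly 1. Again, at address $a$ only $o_a$ varies, and it picks out the chosen subset. Thus $\operatorname{Ndim}F\ge cS$.

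The last assertion follows from theorems 2.1 and 4.1. □

Case (b) excludes networks in which the output weights dominate. For fully connected networks the next lemma covers that range.

**Lemma 5.3.** For $\mathcal N(s,h,t)$ with $s\ge4$, we have $\operatorname{Ndim}F\ge c\min(ht,R)$.

*Proof.* For $b\in\{0,1\}^h$, put $b_{h+1}=1$, and call $j\le h$ a *change* of $b$ if $b_j\ne b_{j+1}$. Let hidden node $j$ compute $[\,j^s+\sum_{i=1}^sx_ij^{i-1}>0\,]$. Then every $b$ with at most $s$ changes occurs as a hidden vector. To see this, take for $x$ the coefficients of the monic polynomial of degree $s$ with a root at $j+\frac12$ for each change $j$, and its other roots at zero.

We shall find a set $\mathcal C$ of at least $R/17$ *centres* with two properties:

- each centre $b$ has an affine function $L_b$ on $\mathbb R^h$, and a set $T_b$ of at least $2h/3$ affinely independent hidden vectors on which $L_b$ vanishes;
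- each vector of $\bigcup_bT_b$ is a zero of at most $2h$ of the functions $L_b$.

Suppose first that $s>h/3$. Take as centres the vectors with at most $s-2$ changes. Since $\binom h{s-1}\le4\binom h{s-2}$ and $\binom hs\le3\binom h{s-1}$, we have $|\mathcal C|\ge R/17$. Let $L_b$ be the Hamming distance from $b$, minus one, and let $T_b$ consist of the $h$ neighbours of $b$. These have at most $s$ changes, and both properties hold.

Suppose next that $s\le h/3$. Take as centres the $\binom hs\ge R/2$ vectors with exactly $s$ changes, and put

$$L_b(v)=\sum_{j\text{ a change of }b}\big([v_j\ne b_j]+[v_{j+1}\ne b_{j+1}]\big)-1.$$

For each position $i$ which is not a change of $b$, move to $i$ the nearest change on its left, or the first change if there is none on its left. This gives a set $T_b$ of $h-s$ zeros of $L_b$. The sets of flipped coordinates form strictly nested chains in disjoint intervals, so these vectors are affinely independent.

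If $v$ has $s$ changes and $L_b(v)=0$, then $b$ and $v$ share $s-1$ changes and agree on both sides of each. Thus $b$ arises from $v$ by moving one change without crossing another. There are at most $h$ destinations, and at most two changes can move to each. This proves the second property.

Now draw $t'=\min(t,\lceil|\mathcal C|/(4h)\rceil)$ centres $b^1,\dots,b^{t'}$ independently and uniformly. Call $v\in T_{b^i}$ *private to $i$* if $L_{b^l}(v)\ne0$ for all $l\ne i$. Given $b^i$, each such $v$ fails to be private with probability at most $2h(t'-1)/|\mathcal C|\le1/2$. So some draw yields at least $t'h/3\ge c\min(ht,R)$ private vectors.

Give output $i$ an affine function with any prescribed signs on its own private vectors, plus a large multiple of $L_{b^i}$. Its values on the other private vectors do not depend on those signs. Keep any remaining outputs constant. Each private vector then has two labels, and all choices among them are realized. □

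## 6. Lower bounds for training a network

A training algorithm has a further handicap. The sample may suggest a labelling which no state computes, so that the algorithm must put errors somewhere without knowing where they would be harmless. This principle is due to Daniely and Shalev-Shwartz [8], and underlies the hollow stars of Bousquet *et al* [4]. Our task is to force a number of such errors proportional to the number of first-layer weights, whatever the later layers do.

Call $[\ell>0]$, for affine $\ell$, a *threshold function*. For $N\ge2$, the *wheel* is the following labelled set of $4N+1$ points in the plane. The $2N$ *rim* points $\xi_i=(\cos(\pi i/N),\sin(\pi i/N))$ have label 1. The origin and the $2N$ midpoints $(\xi_i+\xi_{i+N-1})/2$ have label 0.

**Lemma 6.1.** The labelling of the wheel is not a function of two or fewer threshold functions. However, for each antipodal pair of rim points, some union of two open half-planes differs from the labelling exactly on that pair.

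*Proof.* Suppose that two threshold functions, possibly constant, determine the labels. Let $K_1$ and $K_2$ be the sets where they differ from their values at the origin. These sets and their complements are convex.

Every rim point lies in $K_1\cup K_2$. Neither set contains an antipodal pair, since neither contains the origin. So each contains exactly $N$ rim points, and no rim point lies in both. Those in $K_1$ are consecutive, say $\xi_i,\dots,\xi_{i+N-1}$. The convex set $K_1\setminus K_2$ then contains both $\xi_i$ and $(\xi_i+\xi_{i+N-1})/2$, which have different labels. This is a contradiction.

For the second claim, consider distance from the line through the pair. Points labelled 0 are within $\sin(\pi/(2N))$ of it, and the other rim points are at least $\sin(\pi/N)$ from it. Take the complement of a closed strip whose half-width lies between these numbers. □

**Lemma 6.2.** Let $s\ge4$, $r\ge2$, $N\ge21$ and $G=\lfloor(s+1)/5\rfloor\lfloor r/2\rfloor$. There is a set $P\subset\mathbb R^s$, with $(4N+2)G\le|P|\le5NG$, and a labelling $f:P\to\{0,1\}$, with the following properties. The set $P$ is partitioned into *clusters*, of which $G$ are affine copies of the wheel, and:

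(i) every function of $r$ threshold functions differs from $f$ in at least $G/3$ clusters;

(ii) for every choice $\theta$ of one antipodal rim pair in each wheel, some union of $r$ open half-spaces differs from $f$ exactly on the chosen pairs.

*Proof.* First let $s=4$. Put $\nu=\lfloor r/2\rfloor$, and write points as $(u,z)\in\mathbb R^2\times\mathbb R^2$. In the $u$-plane take the convex chain with vertices $(i,i^2)$, $0\le i\le r$. The function

$$a_j(u)=(2j-1)u_1-j(j-1)-u_2$$

vanishes on the $j$th edge and is negative on the rest of the chain.

Choose $\nu$ *major* points, namely the vertices numbered $1,3,\dots,2\nu-1$. Add $4r-2\nu$ distinct *minor* points in the interiors of the edges, so that each edge carries exactly four chosen points. No five chosen points are collinear. Hence the vectors $(1,u)$ of any five have rank three.

Lift the chosen points to *sites* $(u,z)$, with generic values of $z$. Every five sites are then affinely independent. Surround the sites by disjoint balls so small that no hyperplane meets five balls, and that $a_j<0$ on the ball of every site not over edge $j$.

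In the ball of a major site $(u,z)$, place a small wheel in the plane $\{u\}\times\mathbb R^2$. In the ball of a minor site over edge $j$, place a point with $a_j>0$ and label 1, and a point with $a_j<0$ and label 0. The contents of the balls are the clusters. There are between $12\nu$ and $20\nu$ points outside the wheels, which gives the bounds on $|P|$.

For (i), say that a threshold function *cuts* a cluster if it is not constant there. Its hyperplane then meets the ball, so $r$ threshold functions make at most $4r$ cuts in all. To label a minor cluster correctly requires one cut. To label a wheel correctly requires three, by lemma 6.1. The total requirement is

$$(4r-2\nu)+3\nu=4r+\nu.$$

The wrongly labelled clusters therefore account for a requirement of at least $\nu$, so there are at least $\nu/3$ of them.

For (ii), note that each wheel lies over two edges, and each edge carries at most one wheel. Assign to the two edges of a wheel affine functions $b_j(z)$ defining the two half-planes of lemma 6.1. Put $b_j=0$ for an edge with no wheel. For small $\eta>0$, the half-spaces $a_j+\eta b_j>0$ have the required union.

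For general $s$, choose $5\lfloor(s+1)/5\rfloor$ affinely independent points and divide them into fives. Put a copy of the construction in the four-dimensional flat spanned by each five. Property (i) holds in each flat separately. Affine functions can be prescribed independently on these flats, which gives (ii). □

By an *$(s,r)$-module* we mean a network with $s$ inputs in which exactly $r$ nodes are joined to real inputs. We require these $r$ nodes to be hidden, to be joined to all $s$ inputs, and to lie in the cone of one distinguished output. The depth, the later wiring and the number of outputs are unrestricted.

**Theorem 6.3.** Let a network consist of $q\ge1$ disjoint $(s,r)$-modules with separate inputs, where $s\ge4$ and $r\ge2$. For $\epsilon\le1/8$ and $\delta\le1/100$,

$$m_{\rm any}\ge\frac c\epsilon\Big(qsr\ln r+\ln\frac1\delta\Big),\qquad m_{\rm net}\ge\frac c\epsilon\Big(qsr\ln\frac{qr}\epsilon+\ln\frac1\delta\Big).$$

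*Proof.* A module can compute any union of $r$ half-spaces at its distinguished output, with its other outputs zero. All our targets are of this kind.

Take the shattered set of theorem 2.2, which we may assume has at least three points. Reserve one point to have label 0 always. Present any other point to one module, and the reserved point to the rest. The inputs so obtained show that $\operatorname{Ndim}F\ge c\,qsr\ln r$. Theorem 2.1 gives the first inequality.

Put $N=\lfloor q/(300\epsilon)\rfloor$. If $N<3600$, then $\ln(q/\epsilon)$ is bounded, and the second inequality follows from the first. Otherwise take $P$, $f$ and $G\ge sr/27$ from lemma 6.2. In view of the first inequality, it suffices to show that training fails whenever

$$m\le\tfrac12GN\ln N.$$

Give each module a copy of $P$. Choose an antipodal rim pair independently and uniformly in each of the $qG$ wheels, and call the whole choice $\theta$. The target in each module is the union given by lemma 6.2(ii). The modules receive independent inputs, each uniform on its copy of $P$ with the chosen pairs removed. Each such support has $L=|P|-2G$ points, where $4NG\le L\le5NG$. The target agrees with $f$ on it.

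All choices $\theta$ whose pairs avoid a given sample give that labelled sample the same probability. So, conditional on the sample, the chosen pair in a wheel is uniform among the pairs of that wheel which the sample has not touched.

Call a wheel *exposed* if only one of its pairs is untouched. Apply (2) to the $N-1$ unchosen pairs, with $\rho=2/L$. A given wheel is exposed with probability at most

$$\frac{e^{4m/L}}{N-1}\le\frac{\sqrt N}{N-1}\le\frac1{30}.$$

In the state returned by the learner, each distinguished output is a function of $r$ threshold functions of its own module's input. By lemma 6.2(i), we can mark $\lceil G/3\rceil$ points in each module, in different clusters, at which this output differs from $f$. The marks depend only on the sample and the learner's own randomness. Their total number is $T\ge qG/3$.

Call a mark *harmless* if it belongs to a chosen pair. Outside the exposed wheels, each mark is harmless with conditional probability at most $1/2$. Each exposed wheel has at most one mark. The expected number of harmless marks is therefore at most

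$$T/2+qG/30\le3T/5.$$

By Markov's inequality, with probability at least $1/3$ there are at least $T/10$ marks which are not harmless.

Suppose that module $i$ has $l_i$ such marks. The network is wrong whenever any module receives one of them. By independence, its error is at least

$$1-\prod_i\Big(1-\frac{l_i}L\Big)\ge1-e^{-T/(10L)}\ge1-e^{-q/(150N)}\ge1-e^{-2\epsilon}>\epsilon.$$

Hence, for some fixed $\theta$, the learner fails with probability at least $1/3>\delta$. □

We can now determine both sample sizes for the fully connected network.

**Corollary 6.4.** For $\mathcal N(s,h,t)$ with $s\ge4$, $h\ge2$ and $t\ge1$, and for all $\epsilon\le1/8$ and $\delta\le1/100$,

$$m_{\rm net}=\Theta\left(\frac{sh\ln(h/\epsilon)+\min(ht,R)+\ln(1/\delta)}\epsilon\right),$$

$$m_{\rm any}=\Theta\left(\frac{sh\ln h+\min(ht,R)+\ln(1/\delta)}\epsilon\right).$$

The implied constants are absolute.

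*Proof.* The upper bounds follow from theorems 3.1, 4.1 and 4.2, inequality (3) and proposition 4.3. The lower bounds follow from theorem 6.3 with $q=1$ and $r=h$, together with lemma 5.3 and theorem 2.1. □

Theorem 4.2 involves the total number of hidden nodes, whereas (3) involves only the number in one cone. Theorem 6.3, with $q=t$ and $r=k$, matches both bounds in the following example, so this difference is unavoidable.

**Corollary 6.5.** For $t$ disjoint copies of $\mathcal N(s,k,1)$ with separate inputs, where $s\ge4$ and $k\ge2$, and for the same range of $\epsilon$ and $\delta$,

$$m_{\rm any}=\Theta\left(\frac{W\ln k+\ln(1/\delta)}\epsilon\right),\qquad m_{\rm net}=\Theta\left(\frac{W\ln(tk/\epsilon)+\ln(1/\delta)}\epsilon\right).$$

## 7. Conclusions

The question raised in [21] has different answers for the two kinds of weight. For output weights, neither logarithm is needed in any architecture, provided these weights are chosen with maximum margin. For hidden weights, both are real for every training algorithm, already with one hidden layer and one output, and they enter as a sum.

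A learner which need not return a network avoids $\ln(1/\epsilon)$, and pays at most the logarithm of the number of nodes behind a single output. Even at fixed accuracy, insisting on a network can therefore cost a factor of order $\ln t$.

Some cases remain open. The upper bounds hold for all architectures, but $\Phi$ is not always optimal, as the term $\min(ht,R)$ shows. We do not have a formula covering every deep layered network. Our lower bounds use real inputs of dimension at least four, and do not settle smaller dimensions or Boolean inputs. Finally, we have assumed that some state computes the target exactly. It would be useful to have equally sharp sample sizes for training when a fraction of the examples may be misclassified.

## References

[1] Aden-Ali I, Cherapanamjeri Y, Shetty A and Zhivotovskiy N 2023 Optimal PAC bounds without uniform convergence *Proc. FOCS 2023*

[2] Baum E and Haussler D 1989 What size net gives valid generalization? *Neural Computation* **1** 151–60

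[3] Blumer A, Ehrenfeucht A, Haussler D and Warmuth M K 1989 Learnability and the Vapnik–Chervonenkis dimension *J. ACM* **36** 929–65

[4] Bousquet O, Hanneke S, Moran S and Zhivotovskiy N 2020 Proper learning, Helly number, and an optimal SVM bound *Proc. COLT 2020* (arXiv:2005.11818)

[5] Clarkson K L and Shor P W 1989 Applications of random sampling in computational geometry, II *Discrete Comput. Geom.* **4** 387–421

[6] Csikós M, Kupavskii A and Mustafa N H 2018 Optimal bounds on the VC-dimension *Preprint* arXiv:1807.07924

[7] Csiszár I, Körner J, Lovász L, Marton K and Simonyi G 1990 Entropy splitting for antiblocking corners and perfect graphs *Combinatorica* **10** 27–40

[8] Daniely A and Shalev-Shwartz S 2014 Optimal learners for multiclass problems *Proc. COLT 2014* pp 287–316

[9] Ehrenfeucht A, Haussler D, Kearns M and Valiant L G 1989 A general lower bound on the number of examples needed for learning *Inf. Comput.* **82** 247–61

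[10] Halperin E and Karp R M 2005 The minimum-entropy set cover problem *Theor. Comput. Sci.* **348** 240–50

[11] Hanneke S 2016 The optimal sample complexity of PAC learning *J. Mach. Learn. Res.* **17** (38) 1–15

[12] Hanneke S, Mehalel I and Moran S 2026 Sample complexity of autoregressive reasoning: chain-of-thought vs. end-to-end *Preprint* arXiv:2604.12013

[13] Hanneke S, Meng Q, Moran S and Shaeiri A 2026 An optimal Sauer lemma over $k$-ary alphabets *Preprint* arXiv:2604.12952

[14] Haussler D, Littlestone N and Warmuth M K 1994 Predicting $\{0,1\}$-functions on randomly drawn points *Inf. Comput.* **115** 248–92

[15] Li Z 2026 The optimal sample complexity of learning autoregressive chain-of-thought *Preprint* arXiv:2607.07423

[16] Maass W 1994 Neural nets with superlinear VC-dimension *Neural Computation* **6** 877–84

[17] Natarajan B K 1989 On learning sets and functions *Machine Learning* **4** 67–97

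[18] Pabbaraju C 2026 The optimal sample complexity of multiclass and list learning *Preprint* arXiv:2604.24749

[19] Sakurai A 1993 Tighter bounds of the VC-dimension of three-layer networks *Proc. World Congress on Neural Networks* vol 3 pp 540–3

[20] Sauer N 1972 On the density of families of sets *J. Combin. Theory* A **13** 145–7

[21] Shawe-Taylor J and Anthony M 1991 Sample sizes for multiple-output threshold networks *Network* **2** 107–17

[22] Valiant L G 1984 A theory of the learnable *Commun. ACM* **27** 1134–42
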